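\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\s}{\mathbf s}
\newcommand{\uu}{\mathbf u}
\newcommand{\ff}{\mathbf f}
\newcommand{\HH}{\mathbf H}
\newcommand{\Pb}[1]{(\mathcal P_{#1})}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Non-Convex Separable Problems with Ascending Constraints: Globally Optimal Power Allocation for Multi-Hop MIMO Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The design of an amplify-and-forward MIMO relay chain reduces to allocating power to $N$ streams over $K$ hops. The allocation problems are non-convex and have been handled by convex approximations, bounds and local search. We solve them to global optimality for every $K$. The key fact is that, at an optimum, all active streams but the weakest lie in an explicit convex region on which their performance is concave. Power minimization with per-stream quality-of-service targets leads to ascending constraints. We show that its exact solution is one of at most $4N$ water-filling candidates, for both linear and decision-feedback receivers. With a separate budget at each node, we optimize the mutual information and the sum of the mean-square errors to accuracy $\varepsilon$ in time polynomial in $N$, $K$, the input length and $\log(1/\varepsilon)$. When targets and budgets are imposed together, we give a fully polynomial approximation scheme.
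\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} work studies the problem
\begin{align}
\Pb1:\quad \min_{s_{kn}\ge0}\quad&\sum_{k=1}^K\sum_{n=1}^N\frac{s_{kn}}{a_{kn}}\\
\text{subject to}\quad&\sum_{n=1}^j\phi(\s_n)\ge\rho_j\qquad j=1,\ldots,N\label{asc}
\end{align}
where $K\ge2$, $\s_n=(s_{1n},\ldots,s_{Kn})$, and $a_{k1}\ge\cdots\ge a_{kN}>0$ for every $k$. The variable $s_{kn}$ is the signal-to-noise ratio (SNR) of stream $n$ on hop $k$, and $s_{kn}/a_{kn}$ is the power it takes. Let
\[
t(\s)=\prod_{k=1}^K\frac{s_k}{1+s_k},
\]
so that $1-t(\s)$ is the end-to-end mean-square error (MSE) of a stream. Given targets $0<\eta_1\le\cdots\le\eta_N<1$, we treat two cases:
\begin{align*}
\text{linear case:}&\quad\phi=t,&\rho_j&=\textstyle\sum_{n\le j}(1-\eta_n),\\
\text{logarithmic case:}&\quad\phi=-\ln(1-t),&\rho_j&=-\textstyle\sum_{n\le j}\ln\eta_n.
\end{align*}
We also study two problems in which each node has its own budget:
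\begin{align*}
\Pb2:&\quad\max_{s_{kn}\ge0}\ \sum_n\phi(\s_n)\quad\text{subject to}\quad\sum_n\frac{s_{kn}}{a_{kn}}\le1\quad\forall k,\\
\Pb3:&\quad\min_{s_{kn}\ge0,\ \theta}\ \theta\quad\text{subject to \eqref{asc} and}\quad\sum_n\frac{s_{kn}}{a_{kn}}\le\theta\quad\forall k.
\end{align*}
Unequal budgets, or unequal node weights in $\Pb1$, are absorbed into the gains.

\subsection{Motivation and contributions}

D'Amico, Sanguinetti and Palomar \cite{DSP} gave a finite water-filling procedure for separable convex problems with ascending and box constraints. One of their main motivations is the design of multiple-input multiple-output (MIMO) relay links with quality-of-service (QoS) targets. The exact relay problem, however, is $\Pb1$. It is separable and has ascending constraints, but its costs are concave near zero, so the convex theory solves only an approximation of it \cite{SD}.

The same obstacle appears throughout relay design. For linear and decision-feedback receivers, majorization theory determines the optimal matrices up to a power allocation. The tutorial \cite{SDR} identifies that allocation, namely the two cases of $\Pb1$ and of $\Pb2$, as the main remaining difficulty, already for $K=2$.

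We solve these four problems for any number of hops.
\begin{itemize}
\item At most one active stream of an ordered optimum lies outside the region where $\phi$ is concave, however many constraints are binding (Theorem 1).
\item $\Pb1$ is solved exactly by at most $2N$ runs of the procedure of \cite{DSP} and $3N$ scalar searches (Theorem 2).
\item $\Pb2$ is solved in time polynomial in the input size, including $K$, and in $\log(1/\varepsilon)$ (Theorem 3).
\end{itemize}
In addition, $\Pb3$ has a fully polynomial approximation scheme (Theorem 4).

\subsection{Related work}

The reductions from matrix design to $\Pb1$ and $\Pb2$ are due to \cite{RTH,RH,R10,R11}. The works closest to Theorem 2 are \cite{R11}, which bounds the optimum of $\Pb1$ by geometric programming and dual decomposition, and \cite{SD}, which eliminates the powers for $K=2$ and then solves a convex approximation. We use the same elimination. Later algorithms for ascending constraints \cite{VGJ,Xing} still require convexity.

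For $\Pb2$, the available methods include alternating water-filling, which is a local method \cite{RTH,RH}, a dense grid search and a heuristic for two hops \cite{ZMC}, and the maximization of a concave upper bound \cite{HDL}. We know of no published polynomial-time algorithm with a global guarantee for $\Pb1$ or $\Pb2$.

Several ideas used below are classical. Under a single budget, at most one S-shaped return function operates on its convex part \cite{Gin}. With several constraints, the general bound is one such term per constraint, and maximizing a sum of S-shaped functions is NP-hard \cite{UB}. Searching a grid along a few non-convex directions is standard \cite{Vav}, and Theorem 4 does so. A single non-convex direction can already cause NP-hardness \cite{PV}, so Theorems 2 and 3 need arguments beyond Theorem 1.

\subsection{Organization}

Section II collects the properties of $\phi$ and puts $\Pb1$ in separable form. Section III states the results and algorithms. Section IV interprets the solution, Section V applies the results to transceiver design, and Section VI concludes. The proofs are in the appendices.

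\section{Preliminary results and discussions}

Vector inequalities are componentwise. For $\s>0$, put $\kappa(\s)=1$ in the linear case and $\kappa(\s)=1/(1-t(\s))$ in the logarithmic case. Define
\[
g=\kappa t,\qquad c_k=\frac1{1+2s_k},\qquad C=\sum_kc_k,\qquad\chi=\kappa C,\qquad m=\sum_k\frac1{1+s_k}.
\]
The factors of $t$ are $q_k=s_k/(1+s_k)=(1-c_k)/(1+c_k)$. Since $t\le q_k$,
\begin{equation}\label{basic}
t\le\phi\le g\le s_k,\qquad1\le\kappa\le1+s_k\qquad\forall k.
\end{equation}
We have $d\phi=g\,d\ln t$ and $d\ln g=\kappa\,d\ln t$. Hence the first two derivatives of $\phi$ along a straight line with direction $(s_k(1+s_k)v_k)_k$ are
\begin{equation}\label{hess}
\phi'=g\sum_kv_k,\qquad\phi''=g\Big[\kappa\Big(\sum_kv_k\Big)^2-\sum_k(1+2s_k)v_k^2\Big].
\end{equation}

\subsection{Feasibility and ordering}

The point $s_{kn}=K/\eta_n$ satisfies \eqref{asc}. All three problems are thus feasible, and they attain their optima by compactness. Call an allocation \emph{ordered, with $M$ active streams}, if $\s_1\ge\cdots\ge\s_M>0$ and $\s_n=0$ for $n>M$.

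\begin{lemma}\label{L1}
Each problem has an ordered optimum. At any ordered optimum there are $\mu_k>0$ and levels $\sigma_1\ge\cdots\ge\sigma_M>0$ such that, with $w_n=\sigma_ng(\s_n)$,
\begin{equation}\label{kkt}
s_{kn}(1+s_{kn})=a_{kn}w_n/\mu_k\qquad\forall k,\ n\le M.
\end{equation}
In $\Pb1$ all $\mu_k$ equal $1$. In $\Pb2$ all $\sigma_n$ equal $1$ and all budgets are tight. In $\Pb1$ and $\Pb3$, constraint $N$ of \eqref{asc} is tight, and so is every constraint $j<M$ with $\sigma_j>\sigma_{j+1}$.
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

\subsection{Curvature properties of $\phi$}

Let $\beta=3/2$ in the linear case and $\beta=1$ in the logarithmic case. Let $\gamma=1/72$, and define
\[
\Gamma=\{\s>0:\chi(\s)\le1\},\qquad\Omega=\Big\{\s>0:\sum_k\frac1{1+\beta s_k}\le1\Big\},\qquad\Omega'=(1-\gamma/2)\,\Omega.
\]
The sets $\Omega\subset\Omega'$ are convex, and raising an SNR never leads out of them.

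\begin{lemma}\label{L2}
a) $\chi$ is strictly decreasing in each $s_k$.

b) $\Gamma$ is convex and $\phi$ is concave on $\Gamma$.

c) Every $\s\in\Omega$ satisfies
\begin{equation}\label{margin}
\kappa(\s)\sum_k\frac1{1+(2-\gamma)s_k}\le1.
\end{equation}
In particular, $\chi<1$ on $\Omega$, and $\Omega'\subset\Gamma$.
\end{lemma}

The next lemma measures what a stream gains when all its powers are scaled up.

\begin{lemma}\label{L3}
Let $\s>0$ and $\alpha>0$.

a) In the linear case, if $\s\notin\Omega$ and $\alpha\le1$, then $\phi((1+\alpha)\s)>(1+\alpha)\phi(\s)$.

b) In the logarithmic case, $\phi((1+\alpha)\s)\ge\phi(\s)+\ln\big(1+\alpha\,m(\s)g(\s)\big)$.
\end{lemma}
\begin{proof}Both lemmas are proved in Appendix A.\end{proof}

\subsection{A separable form of $\Pb1$}

By \eqref{kkt}, each active stream of an ordered optimum of $\Pb1$ lies on the curve
\[
s_{kn}(w)=\tfrac12\big(\sqrt{1+4a_{kn}w}-1\big),\qquad w>0.
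\]
Along this curve $x=\phi(\s_n(w))$ increases from $0$ to $1$ in the linear case, and from $0$ to $\infty$ in the logarithmic case. Let $f_n(x)=\sum_ks_{kn}(w)/a_{kn}$ be the corresponding power, with $f_n(0)=0$. Then $\Pb1$ is equivalent to
\begin{equation}\label{sep}
\min_{x_n\ge0}\ \sum_nf_n(x_n)\quad\text{subject to}\quad\sum_{n\le j}x_n\ge\rho_j\quad\forall j.
\end{equation}
On the curve, $d\ln t=C\,d\ln w$ and $df_n=w\,d\ln t$. Therefore
\begin{equation}\label{level}
f_n'=\frac{w}{g(\s_n(w))},\qquad\frac{d\ln g}{d\ln w}=\chi,\qquad\frac{d\ln f_n'}{d\ln w}=1-\chi.
\end{equation}
By Lemma \ref{L2}, $\chi$ decreases strictly from $K>1$ to a limit below $1$. Let $b_n$ be the value of $x$ at which $\chi=1$. Then $f_n$ is strictly concave below $b_n$ and strictly convex above it, and $f_n'\to\infty$ at both ends of the domain.

For $\sigma>f_n'(b_n)$ the equation $f_n'(x)=\sigma$ has two roots, denoted
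\[
\zeta_n(\sigma)<b_n<\xi_n(\sigma).
\]
For $0\le\sigma\le f_n'(b_n)$ we put $\xi_n(\sigma)=b_n$.

\section{The main results}

\begin{theorem}\label{T1}
Consider an ordered optimum of $\Pb1$, $\Pb2$ or $\Pb3$ with $M$ active streams.

a) $\chi(\s_n)<1$ for every $n<M$.

b) $\s_n\in\Omega$ for every $n<M$ with $\sigma_n=\sigma_M$.

c) In the logarithmic case of $\Pb1$, if $M\ge2$ and $\sigma_{M-1}=\sigma_M$, then also $\s_M\in\Omega$.
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

\subsection{Ascending constraints}

Let $\mathcal C(M,R)$ be the strictly convex problem
\[
\min_{x_n\ge b_n}\ \sum_{n\le M}f_n(x_n)\quad\text{subject to}\quad\sum_{n\le j}x_n\ge\rho_j\ \ (j<M),\qquad\sum_{n\le M}x_n\ge R.
\]
After the change of sign $x_n\to-x_n$, this is the problem of \cite{DSP}. By \cite[Theorem 1 and Lemma 3]{DSP}, if it is feasible, its solution is $x_n=\xi_n(\sigma_n^0)$ with $\sigma_1^0\ge\cdots\ge\sigma_M^0\ge\sigma_{M+1}^0=0$. The levels drop only at tight constraints, and they are found by solving $O(M^2)$ monotone scalar equations.

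Given the solution $(y_1,\ldots,y_{M-1})$ of $\mathcal C(M-1,\rho_{M-1})$, define
\begin{equation}\label{Z}
Z_M(\sigma)=\zeta_M(\sigma)+\sum_{n<M}\max\{y_n,\xi_n(\sigma)\},\qquad\sigma>f_M'(b_M).
\end{equation}
The first term decreases and the others increase. Nevertheless, the sum cannot oscillate.

\begin{lemma}\label{L4}
In the linear case there is $\sigma^\sharp\in[f_M'(b_M),\infty]$ such that the right derivative of $Z_M$ is negative for $\sigma<\sigma^\sharp$ and positive for $\sigma>\sigma^\sharp$. In particular, $Z_M(\sigma)=\rho_N$ has at most two roots.
\end{lemma}

\begin{algorithm}[ht]
\caption{Exact solution of $\Pb1$.}
\begin{enumerate}
\item For $M=1,\ldots,N$, record the following candidates, with $x_n=0$ for $n>M$.
\begin{enumerate}
\item The solution of $\mathcal C(M,\rho_N)$, if that problem is feasible.
\item The vector $(y_1,\ldots,y_{M-1},\rho_N-\sum_{n<M}y_n)$, if its last entry is in the domain of $f_M$. Here $y$ solves $\mathcal C(M-1,\rho_{M-1})$ and is empty for $M=1$.
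\item In the linear case with $M\ge2$, for each root $\sigma$ of $Z_M(\sigma)=\rho_N$, the vector with $x_n=\max\{y_n,\xi_n(\sigma)\}$ for $n<M$ and $x_M=\zeta_M(\sigma)$.
\end{enumerate}
\item Return the candidate with the least $\sum_nf_n(x_n)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{T2}
For every $K\ge2$, Algorithm 1 returns a global optimum of \eqref{sep}, and hence of $\Pb1$. It compares at most $4N$ candidates in the linear case and at most $2N$ in the logarithmic case. It makes at most $2N$ calls to the procedure of \cite{DSP}. In the linear case it also makes at most $3N$ searches for the single sign change of a scalar function.
\end{theorem}
\begin{proof}Lemma \ref{L4} and Theorem \ref{T2} are proved in Appendix C.\end{proof}

\subsection{Separate power budgets}

From now on, each $a_{kn}$ and $\eta_n$ is a ratio of positive integers not exceeding $2^L$, and $0<\varepsilon<1$. Let $\OPT$ be the optimal value of $\Pb2$.

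Since $\phi$ is a convex function of $\ln t$, it has the conjugate representation
\begin{equation}\label{conj}
\phi(\s)=\max_{w>0}\ [\,w\ln t(\s)-\psi(w)\,],
\end{equation}
with the maximum at $w=g(\s)$. Here $\psi(w)=w\ln w-w$ in the linear case, and $\psi(w)=w\ln w-(1+w)\ln(1+w)$ in the logarithmic case.

Put $\varepsilon_0=\varepsilon/N$. For $M\ge2$ and $w>0$, let $J_M(w)$ be the value of
\begin{align}\label{J}
\max\quad&\sum_{n<M}\phi(\s_n)+w\ln t(\s_M)-\psi(w)\\
\text{subject to}\quad&\sum_{n\le M}s_{kn}/a_{kn}\le1,\qquad s_{kn}\ge\varepsilon_0/2\ \ (n\le M),\qquad\s_n\in\Omega'\ \ (n<M).\nonumber
\end{align}
This is a convex program, by Lemma \ref{L2} and the concavity of $\ln t$. By \eqref{conj}, its objective never exceeds that of $\Pb2$ at the same allocation. The next lemma allows us to maximize $J_M$ to high accuracy. The relative radius $\delta$ in it does not depend on the gains.

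\begin{lemma}\label{L5}
There is an absolute integer constant $\nu$ with the following property. Let $\delta=(NK)^{-\nu}$ and $B=(NK2^L)^\nu$. Suppose an ordered optimum of $\Pb2$ has $M\ge2$ active streams and $w^\star=g(\s_M)\ge\varepsilon_0$. Then $J_M(w^\star)=\OPT$, and $J_M$ extends to a holomorphic function of modulus at most $B$ on the disc $|w-w^\star|<\delta w^\star$.
\end{lemma}

\begin{algorithm}[ht]
\caption{Solution of $\Pb2$ to accuracy $O(\varepsilon)$.}
\begin{enumerate}
\item Record the allocation that gives all power to stream $1$. Set $d=\lceil\log_2(B/\varepsilon)\rceil$.
\item For $M=2,\ldots,N$:
\begin{enumerate}
\item Solve \eqref{J} with stream $M$ and the terms in $w$ deleted, and record the allocation.
\item Cover $[\varepsilon_0,2^L]$ by consecutive intervals $[v,(1+\delta/8)v]$.
\item On each interval, interpolate $J_M$ at $d+1$ equally spaced points and maximize the polynomial. Solve \eqref{J} at the maximizer and record the allocation.
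\end{enumerate}
\item Return the recorded allocation with the largest $\sum_n\phi(\s_n)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{T3}
In both cases, a feasible point of $\Pb2$ with value at least $\OPT-\varepsilon$ can be computed deterministically with a number of bit operations polynomial in $N$, $K$, $L$ and $\log(1/\varepsilon)$.
\end{theorem}
\begin{proof}Lemma \ref{L5} and Theorem \ref{T3} are proved in Appendix D.\end{proof}

\begin{theorem}\label{T4}
In both cases, a feasible point of $\Pb3$ with $\theta$ at most $1+\varepsilon$ times the optimum can be computed deterministically with a number of bit operations polynomial in $N$, $K$, $L$ and $1/\varepsilon$.
\end{theorem}
\begin{proof}See Appendix E.\end{proof}

\subsection{Remarks}

\begin{remark}
Theorem \ref{T2} is exact in the computational model of \cite{DSP}, where inverse marginal costs and roots of scalar equations are primitives. Theorems \ref{T3} and \ref{T4} count bit operations. We have not optimized their exponents.
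\end{remark}

\begin{remark}
For $K=2$ the region $\Gamma$ is $s_1s_2\ge1/4$ in the linear case and $s_1s_2\ge1/2$ in the logarithmic case. Theorem \ref{T1}b) says more for mutual information: at an ordered optimum, every active stream but the last has $s_{1n}s_{2n}\ge1$.
\end{remark}

\begin{remark}
The proofs use the common ordering of the gains on all hops. It holds for MIMO eigenmodes, and for subcarriers when the relays may permute them. It need not hold when the subcarrier pairing is fixed in advance.
\end{remark}

\section{Water-filling interpretation}

Think of stream $n$ as a vessel with content $x_n$ and level $f_n'(x_n)$. As the vessel is filled, its level falls until the content reaches $b_n$ and rises afterwards. By Theorem \ref{T1}, every open vessel except the last is filled beyond $b_n$, so these vessels follow the staircase policy of \cite{DSP}.

The last vessel has three options, which are the three steps of Algorithm 1. It may be filled to at least $b_M$ like the others. It may be cut off from them by a tight constraint and hold the remainder. Finally, it may share their last level while holding less than $b_M$.

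The third option is needed. Take the linear case with $K=N=2$, $a_{k1}=150$, $a_{k2}=1$ and $\eta_1=\eta_2=1/2$. Then
\[
f_n(x)=\frac{2\sqrt x}{a_{1n}(1-\sqrt x)},\qquad b_n=\frac19.
\]
One stream cannot reach $\rho_2=1$. For $M=2$, step a) gives $(8/9,1/9)$ with power about $1.22$, and step b) gives $(1/2,1/2)$ with power about $4.86$. Step c) has one root. It gives the global optimum $x\approx(0.939,0.061)$, with power about $1.07$.

\section{Particularization to transceiver design problems}

Consider a $K$-hop amplify-and-forward chain with known channel matrices $\mathbf G_k$, white Gaussian noise and no direct links. Let $N\le\min_k\operatorname{rank}\mathbf G_k$. Let $a_{kn}$ be the $n$th largest eigenvalue of $\mathbf G_k^H\mathbf G_k$ divided by the noise variance.

For the designs below, it is known that optimal source and relay matrices join the eigenmodes of successive hops in order of strength, up to a unitary rotation of the symbols. The eigenvalues of the MSE matrix of the Wiener filter are then $1-t(\s_n)$. The matrices follow from the $\s_n$ by the constructions in \cite{RTH,RH,R10,R11}; see \cite[Sec.~II]{SDR} for $K=2$.

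\subsection{Power minimization with QoS targets}

The least total power that gives data stream $n$ an MSE of at most $\eta_n$, for all $n$, is the value of $\Pb1$ \cite{R11}. The linear case corresponds to a linear receiver. The logarithmic case corresponds to a decision-feedback receiver with correct past decisions. The published formulation also requires sorted MSE eigenvalues, which the sorting step of Appendix A provides at no cost. Algorithm 1 therefore completes the globally optimal design for both receivers.

\subsection{Mutual information and Schur-convex criteria}

With a budget at each node, the logarithmic case of $\Pb2$ gives the largest mutual information over all source and relay matrices \cite{RTH,RH}. The same allocation is optimal for every increasing, multiplicatively Schur-convex function of the MSEs under decision feedback \cite{R10}.

With a linear receiver, the solution of the linear case is optimal for every increasing Schur-convex function of the MSEs, such as their sum or maximum \cite{RTH,RH}. Theorem \ref{T3} solves the power allocation for all these designs.

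\subsection{QoS targets with limited node powers}

Within the diagonal structure, the targets can be met under the node budgets exactly when the value of $\Pb3$ is at most $1$. Theorem \ref{T4} either meets all targets with the budgets enlarged by a factor $1+\varepsilon$, or shows that the original budgets do not suffice.

\section{Conclusions}

The non-convexity of relay power allocation is confined to the weakest active stream. This yields an exact water-filling solution of the QoS problem and a polynomial-time solution of the problems with node budgets, for any number of hops. For the combined problem $\Pb3$, our running time is polynomial in $1/\varepsilon$. Whether $\log(1/\varepsilon)$ is achievable there remains open.

\section*{Appendix A\\Proof of Lemmas 1--3}

\emph{Lemma \ref{L1}.} By \eqref{hess}, $\phi$ is increasing and has non-negative mixed partial derivatives, so it is supermodular. For $n<n'$, replace $\s_n$ and $\s_{n'}$ by their componentwise maximum and minimum. No partial sum of $\phi$ decreases. No node power increases, because the gains are ordered. Finitely many such steps sort all hops. The streams with a zero SNR then come last, and can be set to zero.

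Now fix the inactive streams. The constraints of $\Pb2$ are linear. In $\Pb1$ and $\Pb3$, raising all active SNRs, and raising $\theta$ fast enough, improves every constraint to first order. The Karush--Kuhn--Tucker (KKT) conditions therefore hold. They read
\[
\frac{\mu_k}{a_{kn}}=\frac{\sigma_n\,g(\s_n)}{s_{kn}(1+s_{kn})}.
\]
In $\Pb1$ and $\Pb3$, $\sigma_n$ is the sum of the multipliers of the constraints $j\ge n$ in \eqref{asc}. We have $\mu_k=1$ in $\Pb1$, $\sigma_n=1$ in $\Pb2$, and $\sum_k\mu_k=1$ in $\Pb3$. In each case the equation forces all $\mu_k$ and $\sigma_n$ to be positive.

The tightness claims are complementary slackness. In particular, $\sigma_M>0$ makes some constraint $j\ge M$ tight, and this must be $j=N$ since $\rho_j$ increases.

\emph{Lemma \ref{L2}.} In the linear case, a), c) and the convexity of $\Gamma$ are immediate. In both cases, \eqref{hess} and the Cauchy--Schwarz inequality give $\phi''\le0$ on $\Gamma$. Also, \eqref{margin} implies $\Omega'\subset\Gamma$ because $\kappa$ is non-decreasing. It remains to treat the logarithmic case.

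a) Using $1/q_j\ge1+2c_j$ for $j\ne k$, we get
\begin{equation}\label{odds}
\frac{1-t}t\ge\frac{(1+c_k)(1+2(C-c_k))}{1-c_k}-1\ge\frac{2C}{1-c_k}.
\end{equation}
Hence
\[
\frac{\partial\ln\chi}{\partial c_k}=\frac1C-\frac{2t}{(1-c_k^2)(1-t)}\ge\frac1C-\frac1{C(1+c_k)}>0.
\]

b) We have $\Gamma=\{C+t\le1\}$. This set is closed in $\mathbb R^K$, since $C>1$ whenever some $s_k=0$. It is connected by a). A closed, connected, locally convex subset of $\mathbb R^K$ is convex (Tietze's theorem \cite{Val}). So it suffices to show that the Hessian of $C+t$ is positive definite wherever $C+t=1$.

At such a point \eqref{odds} gives $t\le(1-c_k)/2$ for all $k$. In the direction used in \eqref{hess},
\[
(C+t)''=t\Big(\sum_kv_k\Big)^2+\sum_kd_kv_k^2,\qquad d_k=\frac{(1-c_k^2)^2/2-t}{c_k}\ge\frac{(1-c_k)(1-c_k-c_k^2)}2.
\]
If all $c_k\le0.6$, then all $d_k>0$ and we are done. Otherwise, say $e=1-c_1<0.4$. Then $t\le e/2<0.2$ and $\sum_{k>1}c_k<0.4$. Thus $d_k>0.15/c_k$ for $k>1$, and $\sum_{k>1}1/d_k<3$. Moreover,
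\[
d_1+t=\frac{e^2(1+c_1)^2/2-te}{c_1}\ge\frac{e^2(2+c_1)}2>4t^2.
\]
Write $v_1=\sum_kv_k-\sum_{k>1}v_k$. The Cauchy--Schwarz inequality gives
\[
t\Big(\sum_kv_k\Big)^2+\sum_{k>1}d_kv_k^2\ge\frac{v_1^2}{1/t+3}\ge(t-3t^2)v_1^2.
\]
So the form is positive when $v_1\ne0$. It is clearly positive when $v_1=0$ and $v\ne0$.

c) Put $m_k=1/(1+s_k)$, so that $m=\sum_km_k\le1$, and let $m_1$ be the largest. We must show $\sum_kp_k\le1-t$, where
\[
p_k=\frac{m_k}{m_k+(2-\gamma)(1-m_k)}.
\]
If $m_1\le1/3$, then $p_k\le5m_k/8$, whereas $1-t\ge1-\exp(-m)\ge0.63\,m$.

Suppose $m_1>1/3$. Bonferroni's inequality and $m\le1$ give
\[
1-t\ge\sum_k\frac{m_k(1+m_k)}2=\sum_k\Big[\frac{m_k}{2-m_k}+\frac{m_k^2(1-m_k)}{2(2-m_k)}\Big]\ge\sum_k\frac{m_k}{2-m_k}+\frac{1-m_1}{36}.
\]
On the other hand, $p_k\le m_k/(2-m_k)+\gamma m_k(1-m_k)$ and $\sum_km_k(1-m_k)\le2(1-m_1)$. Since $2\gamma=1/36$, the claim follows.

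\emph{Lemma \ref{L3}.} a) Apply Jensen's inequality with the measure $dx/x$ on $[1,1+\alpha]$. Its normalized mean is at most $1+\alpha/2\le3/2$, so
\[
\ln\frac{t((1+\alpha)\s)}{t(\s)}=\int_1^{1+\alpha}\sum_k\frac1{1+xs_k}\,\frac{dx}x\ge\ln(1+\alpha)\sum_k\frac1{1+\frac32s_k}>\ln(1+\alpha).
\]

b) For $0<\lambda\le1$ let $G(\lambda)=1-\prod_k(1-\lambda m_k)$. Write $1-\lambda m_k=\exp(-2z_k)$ and $z=\sum_kz_k$. Then $G^2=4\exp(-2z)\sinh^2z$, and
\begin{align*}
m\lambda^2G'&=\exp(-2z)\sum_j\big(1-\exp(-2z_j)\big)\sum_k\big(\exp(2z_k)-1\big)\\
&=4\exp(-2z)\sum_{j,k}\sinh z_j\sinh z_k\cosh(z_j-z_k).
\end{align*}
The addition formula gives $\sinh z\ge\sum_k\sinh z_k\prod_{j\ne k}\cosh z_j$. Square this, and use $\cosh z_j\cosh z_k\ge\cosh(z_j-z_k)$ for $j\ne k$. The result is $G^2\ge m\lambda^2G'$. Thus $1/G-1/(m\lambda)$ is non-decreasing.

Compare $\lambda=\alpha/(1+\alpha)$ with $\lambda=1$, where $1/G(1)=1+g$. This gives $1/G(\lambda)\le1+g+1/(\alpha m)$. For this $\lambda$,
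\[
t((1+\alpha)\s)=\frac t{1-G(\lambda)}\ge t\Big(1+\frac{\alpha m}{1+\alpha mg}\Big).
\]
Since $t=(1-t)g$, we obtain $1-t((1+\alpha)\s)\le(1-t)/(1+\alpha mg)$, as claimed.

\section*{Appendix B\\Proof of Theorem 1}

Fix $n<M$ and let $\alpha=w_M/w_n$. Both the levels and the SNRs are ordered, so $0<\alpha\le1$. By \eqref{kkt},
\[
\frac{s_{kM}}{a_{kM}}=\frac{\alpha w_n}{\mu_k(1+s_{kM})}\ge\frac{\alpha w_n}{\mu_k(1+s_{kn})}=\alpha\,\frac{s_{kn}}{a_{kn}}.
\]
We may therefore switch off stream $M$ and multiply $\s_n$ by $1+\alpha$ without raising the power of any node. Optimality then requires
\begin{equation}\label{nomerge}
\phi((1+\alpha)\s_n)\le\phi(\s_n)+\phi(\s_M).
\end{equation}
This is clear for $\Pb2$. In the other two problems, failure of \eqref{nomerge} would leave all constraints $j\ge n$ slack after the change. Stream $n$ could then be scaled down slightly, saving power at every node.

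In the logarithmic case, $\phi=\ln(1+g)$, and $\s\notin\Omega$ means $m(\s)>1$. So in both cases Lemma \ref{L3} and \eqref{nomerge} give
\begin{equation}\label{impl}
g(\s_M)\le\alpha g(\s_n)\quad\Longrightarrow\quad\s_n\in\Omega.
\end{equation}
If $\sigma_n=\sigma_M$, the premise holds with equality. This proves b).

For a), suppose $\chi(\s_n)\ge1$. For $\alpha\le x\le1$ define $\tilde\s(x)>0$ by $\tilde s_k(1+\tilde s_k)=x\,s_{kn}(1+s_{kn})$. As in \eqref{level}, $d\ln g/d\ln x=\chi(\tilde\s(x))$, which is at least $1$ by Lemma \ref{L2}a). Hence $g(\tilde\s(\alpha))\le\alpha g(\s_n)$. From \eqref{kkt} and $a_{kM}\le a_{kn}$ we have $\s_M\le\tilde\s(\alpha)$. Now \eqref{impl} gives $\s_n\in\Omega$, which contradicts Lemma \ref{L2}c).

For c), note that in $\Pb1$ the total power of stream $n$ is $\sigma_ng(\s_n)m(\s_n)$. Take $n=M-1$ and, this time,
\[
\alpha=\frac{g(\s_M)m(\s_M)}{g(\s_n)m(\s_n)}.
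\]
The same change now preserves the total power, so \eqref{nomerge} holds again. Lemma \ref{L3}b) gives $\ln(1+g(\s_M)m(\s_M))\le\ln(1+g(\s_M))$. Thus $m(\s_M)\le1$.

\section*{Appendix C\\Proof of Lemma 4 and Theorem 2}

\emph{Lemma \ref{L4}.} Fix $n<M$ and $\sigma>f_M'(b_M)$. By \eqref{level} and the ordering of the gains, at every $w$ the marginal cost of stream $n$ is at most that of stream $M$. In particular $\sigma>f_n'(b_n)$, so $\xi_n$ is smooth at $\sigma$. It also follows that the parameter $w$ of $\xi_n(\sigma)$ is at least that of $\zeta_M(\sigma)$. The two SNR vectors thus satisfy
\begin{equation}\label{two}
\s_n\ge\s_M,\qquad C(\s_n)<1<C(\s_M).
\end{equation}

Let a dot denote differentiation with respect to $\ln\sigma$. On either branch $x=t$, and \eqref{level} gives $\dot x=tC/(1-C)$. Using $dc_k/d\ln w=-c_k(1-c_k^2)/2$, we obtain
\begin{equation}\label{ric}
\frac{d\ln|\dot x|}{d\ln\sigma}=\frac C{1-C}-\frac{1-\sum_kc_k^3/C}{2(1-C)^2}=-\frac12-\frac12\dot x^2\,\Phi,\qquad\Phi=\frac{1-\sum_kc_k^3/C^3}{t^2}>0.
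\end{equation}

We claim that \eqref{two} implies $\Phi(\s_M)>\Phi(\s_n)$. Indeed,
\[
\frac{\partial\ln\Phi}{\partial c_k}=\frac4{1-c_k^2}+\frac{3(C^2-c_k^2)}{C^3-\sum_jc_j^3}-\frac3C>4+\frac{3(C+c_k)}{C^2+Cc_k+c_k^2}-\frac3C\ge4-\frac1C.
\]
So $\Phi$ increases strictly in each $c_k$ while $C\ge1/4$. This proves the claim if $C(\s_n)\ge1/4$.

If $C(\s_n)<1/4$, then $t(\s_n)\ge1-2C>1/2$ and $\Phi(\s_n)<4$. At any point with $C=1$ we have
\[
1-\sum_kc_k^3\ge1-\max_kc_k^2\ge t,\qquad t\le\exp(-2),
\]
so $\Phi\ge1/t>4$ there. Scaling the vector $c$ of $\s_M$ down to $C=1$ and using monotonicity gives $\Phi(\s_M)>4$. The claim is proved.

Let $R_n=\dot\xi_n/|\dot\zeta_M|>0$. By \eqref{ric},
\[
\frac{d\ln R_n}{d\ln\sigma}=\frac12\dot\zeta_M^2\big[\Phi(\s_M)-R_n^2\,\Phi(\s_n)\big],
\]
which is positive whenever $R_n\le1$. Hence $R_n(\sigma')>\min\{R_n(\sigma),1\}$ for all $\sigma'>\sigma$.

The right derivative of $Z_M$ has the sign of $\sum_{n\in I(\sigma)}R_n(\sigma)-1$, where $I(\sigma)=\{n<M:\xi_n(\sigma)\ge y_n\}$. This set grows with $\sigma$. So if the sum is at least $1$ at some $\sigma$, it exceeds $1$ at every $\sigma'>\sigma$. This proves the lemma.

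\emph{Theorem \ref{T2}.} Every candidate is feasible for \eqref{sep}. It suffices to show that an ordered optimum is among them. Let it have $M$ active streams and put $x_n=\phi(\s_n)$. By Lemma \ref{L1} and \eqref{level}, $f_n'(x_n)=\sigma_n$ for $n\le M$, and $\sum_nx_n=\rho_N$. By Theorem \ref{T1}a), $x_n>b_n$ for $n<M$. There are three cases.

Case a): $x_M\ge b_M$. Then $x$ is feasible for $\mathcal C(M,\rho_N)$, which is a restriction of \eqref{sep}. So it is the unique solution of that problem.

Case b): $M=1$, or $\sigma_{M-1}>\sigma_M$. If $M>1$, constraint $M-1$ is tight. Thus $(x_n)_{n<M}$ and the levels $(\sigma_n)_{n<M}$ satisfy the KKT conditions of $\mathcal C(M-1,\rho_{M-1})$. Hence $x_n=y_n$ for $n<M$, and step b) records $x$.

Case c): $x_M<b_M$, $M\ge2$ and $\sigma_{M-1}=\sigma_M=\sigma$. By Theorem \ref{T1}c) this occurs only in the linear case. Here $x_M=\zeta_M(\sigma)$. Consider minimizing the strictly convex function $\sum_{n<M}(f_n(x_n)-\sigma x_n)$ over the feasible set of $\mathcal C(M-1,\rho_{M-1})$. The vector $(x_n)_{n<M}$ satisfies the KKT conditions of this problem with levels $\sigma_n-\sigma$.

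Write $y_n=\xi_n(\sigma_n^0)$. The feasible vector $(\max\{y_n,\xi_n(\sigma)\})_{n<M}$ satisfies the same conditions with levels $\max\{\sigma_n^0-\sigma,0\}$. Indeed, these levels drop at $j$ only if $\sigma_j^0>\max\{\sigma,\sigma_{j+1}^0\}$. The first $j$ entries are then those of $y$, and constraint $j$ is tight. By uniqueness the two vectors coincide. Thus $Z_M(\sigma)=\rho_N$, and step c) records $x$.

Finally, by Lemma \ref{L4}, step c) needs one search for $\sigma^\sharp$ and one for a root on each side of it.

\section*{Appendix D\\Proof of Lemma 5 and Theorem 3}

We write $X\lesssim Y$ if $X\le(NK)^{O(1)}Y$ with an absolute exponent.

\emph{Lemma \ref{L5}.} Let $(\s_n)$ be the optimum, $t_n=t(\s_n)$, $w_n=g(\s_n)$ and $c_{kn}=1/(1+2s_{kn})$. By Theorem \ref{T1}b), $\s_n\in\Omega$ for $n<M$. By \eqref{basic}, all active SNRs are at least $w^\star=w_M\ge\varepsilon_0$. So the optimum is feasible for \eqref{J}, and \eqref{conj} gives $J_M(w^\star)=\OPT$. We now continue this solution to complex $w=(1+z)w^\star$.

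\emph{Step 1: coordinates and norms.} Write the perturbed SNRs as
\[
s_{kn}(1+e_{kn}),\qquad e_{kn}=(1+s_{kn})u_{kn}/w_n.
\]
By \eqref{kkt}, the budgets stay tight exactly when $\sum_{n\le M}\uu_n=0$. Write the gradient of the objective of \eqref{J} with respect to $\uu_n$ as $\mathbf1-\HH_n\uu_n+\mathbf F_n(\uu,z)$, where
\[
\HH_n=\operatorname{diag}\Big(\frac1{w_nc_{kn}}\Big)-\frac{\mathbf1\mathbf1^T}{t_n}\quad(n<M),\qquad\HH_M=\operatorname{diag}\Big(\frac1{w_Mc_{kM}}\Big).
\]
By \eqref{hess}, $\mathbf F_n(\uu,0)$ vanishes to second order at $\uu=0$.

For $n<M$ put $h_{kn}=s_{kn}/w_n$, which is at least $1$ by \eqref{basic}. From \eqref{margin} and the Cauchy--Schwarz inequality, for real $\uu_n$,
\begin{equation}\label{coer}
\uu_n^T\HH_n\uu_n\ge\gamma\sum_kh_{kn}u_{kn}^2.
\end{equation}
The diagonal entries of $\HH_n$ equal $(1+2s_{kn}-\kappa(\s_n))/w_n\le2h_{kn}$. Positive definiteness then gives
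\begin{equation}\label{entry}
|(\HH_n)_{jk}|\le2\sqrt{h_{jn}h_{kn}}.
\end{equation}
All $\HH_n$ are positive definite. So for each $\ff$ the system
\begin{equation}\label{lin}
\HH_n\uu_n+\boldsymbol\pi=\ff_n\quad(n\le M),\qquad\sum_{n\le M}\uu_n=0
\end{equation}
has a unique solution $(\uu,\boldsymbol\pi)$. We write $\uu=\mathcal L\ff$. A fixed point of $\uu\mapsto\mathcal L\mathbf F(\uu,z)$ keeps the budgets tight and gives all streams the same gradient.

Put $\tau=t_{M-1}$ and define the norms
\[
\|\uu\|=\max\Big\{\max_{k,\,n\le M}|e_{kn}|,\ \max_{k,\,n<M}\frac{\sqrt{h_{kn}}\,|u_{kn}|}\tau\Big\},\qquad
\|\ff\|_*=\max\Big\{\max_{k,\,n\le M}|f_{kn}|,\ \max_{k,\,n<M}\frac{|f_{kn}|}{\tau\sqrt{h_{kn}}}\Big\}.
\]

\emph{Step 2: a small $\tau$ is caused by a single hop.} If $\tau>1/18$, then \eqref{basic} gives $w_Mc_{kM}\le1/2\lesssim\tau^2$ for all $k$. If $\tau\le1/18$, relabel the hops so that $S=s_{1,M-1}$ is the smallest SNR of stream $M-1$. We claim that
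\begin{equation}\label{bottle}
w_M\lesssim\tau,\qquad h_{1,M-1}\le18,\qquad w_Mc_{kM}\lesssim\tau^2\quad(k>1).
\end{equation}
Stream $M-1$ has $C\le1$. For $k>1$ it therefore has $c_k\le1/2$, and so $q_k\ge9^{-c_k}$ by the concavity of $\ln q_k$ in $c_k$. Hence $q_1\le9\tau\le1/2$ and $S\le18\tau$. The first two claims follow from $w_M\le w_{M-1}\le S$ and $w_{M-1}\ge\tau$.

For the third claim, use
\[
\frac{\partial\phi}{\partial s_1}=\frac{\kappa}{(1+s_1)^2}\prod_{k>1}q_k.
\]
At $\s_{M-1}$ we have $\sum_{k>1}c_k\le1-c_1\le2S$ and $q_k\ge1-2c_k$, so this derivative is at least $1-6S$. At $\s_M$ it is at most $\prod_{k>1}q_k$, by \eqref{basic}. By \eqref{kkt} its value at $\s_n$ is $\mu_1/a_{1n}$, which is non-decreasing in $n$. Thus stream $M$ has $c_k\le1-q_k\le6S$ for all $k>1$. This proves \eqref{bottle}.

\emph{Step 3: $\|\mathcal L\ff\|\lesssim\|\ff\|_*$.} Since $\mathcal L$ is real, it suffices to take a real $\ff$ with $\|\ff\|_*\le1$. Let $E=\sum_{n<M}\sum_kh_{kn}u_{kn}^2$. Multiply \eqref{lin} by $\uu_n^T$, sum over $n<M$, and use \eqref{coer}:
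\[
\gamma E\le\sum_{n<M}\ff_n^T\uu_n+\sum_k\pi_ku_{kM}.
\]
The first sum is $\lesssim\tau\sqrt E$. The equations of stream $M$ give
\[
\pi_ku_{kM}=w_Mc_{kM}\,\pi_k(f_{kM}-\pi_k)\le w_Mc_{kM}\min\{1,|\pi_k|\}.
\]
By Step 2 this is $\lesssim\tau^2$, except possibly when $\tau\le1/18$ and $k=1$. In that case the first equation of stream $M-1$, together with \eqref{entry} and \eqref{bottle}, gives $|\pi_1|\lesssim\tau+\sqrt E$. The term is then $\lesssim\tau^2+\tau\sqrt E$.

Altogether $E\lesssim\tau^2+\tau\sqrt E$, so $E\lesssim\tau^2$. This bounds the second part of $\|\uu\|$.

Since $h_{kn}\ge1$, we also get $|u_{kn}|\lesssim\tau\le t_n$ for $n<M$. Move the terms $\mathbf1^T\uu_n/t_n$ to the right side of \eqref{lin}. The system becomes
\[
\frac{u_{kn}}{w_nc_{kn}}+\pi_k=\tilde f_{kn},\qquad|\tilde f_{kn}|\lesssim1\qquad(n\le M).
\]
As $\sum_nu_{kn}=0$, the number $\pi_k$ is an average of the $\tilde f_{kn}$ with positive weights $w_nc_{kn}$. Hence $|e_{kn}|\le|u_{kn}|/(w_nc_{kn})\lesssim1$.

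\emph{Step 4: $\|\mathbf F(\uu,z)\|_*\lesssim\|\uu\|^2+|z|$ for complex $\uu,z$ with $\|\uu\|,|z|\le1/(100K)$.} Let $r=\|\uu\|$. The $k$th gradient entry of stream $M$ is
\[
\frac{1+z}{(1+e_{kM})(1+q_ke_{kM})},
\]
with $q_k$ evaluated at $\s_M$. Hence $|F_{kM}|=O(r^2+|z|)$.

Fix $n<M$ and drop this index. The perturbation multiplies each $s_k$ and each $1+s_k$ by $1+O(r)$. It multiplies $t$ by $1+O(Kr)$. The same holds for $1-t$, because $1-t=\sum_k(1+s_k)^{-1}\prod_{j<k}q_j$ is a sum of positive terms. So $\phi$ is holomorphic here, and $\kappa$ and $g$ also change by factors $1+O(Kr)$. So does $1+2s_k-\kappa$, which equals $2s_k$ or $2s_k-g$, with $g\le s_k$.

By \eqref{hess}, every entry of the Hessian of $\phi$ therefore changes by a factor $1+O(Kr)$. Integrating along the segment from $0$ to $\uu$ gives
\[
|F_k|\lesssim r\sum_j|H_{kj}|\,|u_j|.
\]
By \eqref{entry}, this is $\lesssim r^2\tau\sqrt{h_k}$. It is also $\lesssim r^2$. Indeed, $H_{kk}|u_k|\le2|e_k|$, and for $j\ne k$ we have $|H_{kj}u_j|=\kappa|e_j|/(1+s_j)\le|e_j|$ by \eqref{basic}.

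\emph{Step 5: continuation.} By Steps 3 and 4, the holomorphic map $T=\mathcal L\mathbf F$ satisfies $\|T(\uu,z)\|\le A(\|\uu\|^2+|z|)$ for some $A\lesssim1$. Let $r=\min\{1/(10A),1/(200K)\}$ and $|z|<r^2$.

Then $T$ maps the ball of radius $2r$ into the ball of radius $r/2$. By Cauchy's estimate it is a contraction with constant $1/2$ on the ball of radius $r$. The iterates starting from $0$ converge uniformly in $z$. Their limit $\uu(z)$ is holomorphic, is real for real $z$, and satisfies $\|\uu(z)\|\le r$.

For real $z$ the resulting allocation is feasible for \eqref{J}, because $r\le\gamma/2$. Its budgets are tight, and all streams have the same positive gradient. It thus satisfies the KKT conditions of the convex program \eqref{J} and is optimal.

The objective evaluated at $\uu(z)$ is therefore a holomorphic extension of $J_M$. At the centre, $\phi(\s_n)\le w_n\le2^L$ and $w^\star|\ln t_M|\le1$. The quantities $\ln t$ and $\ln(1-t)$ change by $O(1)$ on the disc. So the extension is bounded by $(NK2^L)^{O(1)}$. Since $r^{-2}\lesssim1$, the lemma follows.

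\emph{Theorem \ref{T3}.} We use the following form of the ellipsoid method \cite{GLS}. Suppose a convex set has a polynomial-time separation oracle, lies in a known ball of radius $2^p$, and contains some ball of radius $2^{-p}$. Suppose a concave function on it has efficiently computable values and gradients bounded by $2^p$. Then a feasible point within $2^{-p}$ of the maximum value is found in time polynomial in $p$ and the dimension.

We stop each call in Algorithm 2 after the corresponding number of steps, and skip the step if no feasible point was found. All recorded allocations are then feasible. There are $O(N\delta^{-1}(L+\log(2N/\varepsilon)))$ intervals in total, so the running time is polynomial.

Take an ordered optimum with $M$ active streams, and let $M'$ be the number of them with $g(\s_n)\ge\varepsilon_0$. In the calls considered below, the feasible set contains the box with sides $[(1-\gamma/2)s_{kn},s_{kn}]$, $n\le M'$. Each side has length at least $\gamma\varepsilon_0/2$. All variables lie in $[\varepsilon_0/2,2^L]$, and the constraints are given by convex rational functions. So the guarantee above applies.

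If $M=1$, step 1) is optimal. If $M'=0$, then $\OPT<\varepsilon$ by \eqref{basic}. If $0<M'<M$, dropping the streams after $M'$ loses less than $\varepsilon$, again by \eqref{basic}. The remaining streams lie in $\Omega$, so step 2a) with index $M'+1$ achieves $\OPT-O(\varepsilon)$.

There remains the case $M'=M\ge2$. Some interval $I$ contains $w^\star$, and its length is at most $\delta w^\star/8$. By Lemma \ref{L5} and Cauchy's estimate, on $I$ we have
\[
\frac{|J_M^{(d+1)}|}{(d+1)!}\le B\Big(\frac{\delta w^\star}2\Big)^{-d-1}.
\]
Exact interpolation therefore has error at most $B4^{-d-1}\le\varepsilon$ on $I$. The Lebesgue constant of $d+1$ equally spaced nodes is at most $2^d$. Computing the node values to accuracy $2^{-d}\varepsilon$ thus adds at most $\varepsilon$.

A univariate polynomial with rational coefficients can be maximized over $I$ to accuracy $\varepsilon$ in polynomial time, by isolating the roots of its derivative. At the point $\hat w$ so found, $J_M(\hat w)\ge\OPT-5\varepsilon$. By \eqref{conj}, the allocation recorded there has value $\OPT-O(\varepsilon)$. Comparing the recorded values to accuracy $\varepsilon$ and rescaling $\varepsilon$ by a constant completes the proof.

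\section*{Appendix E\\Proof of Theorem 4}

Let $\theta^\star$ be the optimal value. The feasible point $s_{kn}=K/\eta_n$ and the necessary condition $s_{k1}\ge1-\eta_1$ give $4^{-L}\le\theta^\star\le NK4^L$.

Let $V(\s)=t/(1-t)$ be the end-to-end SNR. Since $1/V=\prod_k(1+1/s_k)-1$, we have $V(x\s)\ge xV(\s)$ for $x\ge1$.

For given $M$ and $v>0$, restrict $\Pb3$ as follows. Require $\s_n\in\Gamma$ for $n<M$, $V(\s_M)\ge v$, and $\s_n=0$ for $n>M$. In \eqref{asc}, replace $\phi(\s_M)$ by the value that $\phi$ takes when $V=v$.

By Lemma \ref{L2} and the concavity of $\ln t$, the admissible $(\s_1,\ldots,\s_M)$ form a convex set, and raising an SNR never leads out of it. All its points satisfy \eqref{asc}. For rational $v$, membership is decided by rational arithmetic, after exponentiating in the logarithmic case. The objective $\theta=\max_k\sum_ns_{kn}/a_{kn}$ is convex.

Put $\varepsilon_1=\varepsilon8^{-L}/N$. We solve these programs for all $M$, and for all $v$ in a geometric grid of ratio $1+\varepsilon$ covering $[(\varepsilon_1/2)^K,\,2NK8^L]$. Their number is polynomial in $N$, $K$, $L$ and $1/\varepsilon$.

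To see that one of them is nearly optimal, take an ordered optimum and raise every active SNR to at least $\varepsilon_1$. This adds at most $\varepsilon\theta^\star$ to $\theta$, and puts $V(\s_M)$ in the range of the grid. Let $v$ be the least grid value with $v\ge V(\s_M)$, and multiply all SNRs by $1+\varepsilon$. By Theorem \ref{T1}a), the result is admissible for $(M,v)$, and it has $\theta\le(1+\varepsilon)^2\theta^\star$.

The SNRs of this point are at most $U=4NK8^L$. So the admissible set, intersected with $[0,2U]^{KM}$, contains the known cube $[U,2U]^{KM}$. A convex function over a convex body with a membership oracle and known inner and outer balls can be minimized in polynomial time, up to an exponentially small error in value and position \cite[Sec.~4.3]{GLS}. Raising all coordinates by the position error restores admissibility.

We run every program with this time bound and keep the best output that satisfies \eqref{asc}. It has $\theta\le(1+\varepsilon)^3\theta^\star$. Rescaling $\varepsilon$ proves the theorem.

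\end{document}
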